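# Dependence in the Exponent: What Pairwise Coefficients Can and Cannot Guarantee for Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dependent differential privacy calibrates noise by adding up pairwise dependence coefficients. We determine how much noise such coefficients can certify. Suppose the coefficients from any tuple to the others, measured in total variation, sum to at most $\eta$, whichever tuples the adversary already knows. On $n$ tuples over finite domains and for budgets $\epsilon\le1$, we prove that dividing the differential privacy budget by $O_\eta(n^{2\eta/(1+2\eta)})$ always gives $\epsilon$-dependent differential privacy. We then construct priors, over domains of size polynomial in $n$, for which a polynomial factor is necessary. For fixed $\eta$ and large $n$, the optimal exponent is $\Theta(\eta)$ when $\eta\le 1$, and it is $1-\eta^{-1+o(1)}$ as $\eta$ grows. For every $\eta>0$ there is such a prior on which every dependent differentially private mechanism has polynomial error for a query of sensitivity one. On the same prior, a histogram with polynomially large Laplace noise reveals a user's secret bit with probability 0.98.**

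## I. Introduction

Differential privacy (DP) limits the effect of one tuple on a released statistic [5]. When tuples are dependent, a user's value also affects the release through the other tuples, and an adversary can learn more than the privacy budget suggests [10]. Group privacy prevents this by multiplying the noise by the number $n$ of tuples, which usually destroys utility.

Liu, Chakraborty and Mittal [12] proposed a finer calibration. They assign a dependence coefficient to each ordered pair of tuples and scale the noise by one plus the largest row sum. The proposal is attractive because it uses only pairwise information and is meant to cover all queries and all priors. It raises a basic question: *how much privacy does a bound on the sum of pairwise coefficients buy?*

Coefficients computed only from the unconditioned prior buy very little (Example 1). We therefore grant the curator much more, and assume that the row sums are at most $\eta$ after conditioning on *any* values of *any* set of tuples. Our contributions are as follows.

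- **Inference Attack:** For every fixed $\eta\in(0,1]$, the Laplace mechanism can need noise $n^{\Omega(\eta)}/\epsilon$, and any private mechanism can need error $n^{\Omega(\eta^2)}$. For large fixed $\eta$, any private mechanism can need error $n^{1-\eta^{-1+o(1)}}$, which is almost the cost of group privacy. The priors use domains of polynomial size. The attacker knows the prior but none of the tuples.
- **Mechanism Design:** For $\epsilon\le1$, multiplying the usual noise by $(88+2\eta)n^{2\eta/(1+2\eta)}$ suffices for every query and every such prior on a finite domain. No dependence graph is assumed.
- **Influence versus Coupling:** Our priors have bounded total influence, in the language of the sampling literature, yet violate coupling independence by a polynomial factor. They have growing alphabets and no degree bound.

The sum of the coefficients thus does govern the worst-case cost of dependence, but as an exponent of $n$.

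## II. Preliminaries

A database is a vector $D$ of tuples from finite domains. A mechanism $\mathcal A$ is *$\epsilon$-DP* if $P(\mathcal A(x)\in S)\le e^\epsilon P(\mathcal A(x')\in S)$ for all events $S$ and all databases $x,x'$ that differ in one tuple. For databases that differ in $k$ tuples the factor is $e^{k\epsilon}$ (group privacy).

The sensitivity $\Delta Q$ of a query is the largest $\ell_1$ change in $Q$ caused by changing one tuple. Adding independent Laplace noise $Lap(\sigma)$ to each coordinate of $Q$ is $(\Delta Q/\sigma)$-DP [5].

We write $\mathrm{TV}$ for total variation distance. Logarithms are natural unless a base is shown. The phrase "large $n$" and the notation $o(1)$ refer to $n\to\infty$ with the other named parameters fixed, except in the exponent $\eta^{-1+o(1)}$, where $\eta\to\infty$.

## III. Adversarial Model

The adversary knows the prior $\mu$ of $D$ and a *background* $\tau$, which is an assignment of positive probability to a set of tuples. The set may be empty.

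**Definition 1.** *$\mathcal A$ is $\epsilon$-dependent differentially private ($\epsilon$-DDP) for $\mu$ if*
$$P(\mathcal A(D)\in S\mid\tau,D_i=x)\le e^\epsilon P(\mathcal A(D)\in S\mid\tau,D_i=x')$$
*for every event $S$, background $\tau$, unassigned $i$, and values $x,x'$ that are possible given $\tau$.*

This is the conditional reading of DDP used in Example 1 and Section VI-B of [12]. With all backgrounds included, it is the Bayesian differential privacy of [14].

**Definition 2.** *The dependence coefficients and the total dependence of $\mu$ are*
$$\rho_{ij}(\tau)=\max_{x,x'}\mathrm{TV}\big(\mu(D_j\mid\tau,D_i=x),\,\mu(D_j\mid\tau,D_i=x')\big),\qquad \eta(\mu)=\max_{\tau,i}\sum_{j\ne i}\rho_{ij}(\tau).$$

These dominate the coefficients defined in Eq. (14) of [12], up to a factor of 2. Suppose the domain of $D_j$ has diameter $y\sigma$ with $y\le1$. A Laplace likelihood varies by a factor of at most $e^y$ over that domain. The coefficient of [12] is therefore at most $y^{-1}\log(1+(e^y-1)\rho_{ij})\le2\rho_{ij}$, and the resulting dependent sensitivity is at most $(1+2\eta(\mu))\Delta Q$. (We do not use the later upper estimate in their Eq. (18), which does not vanish for independent tuples.)

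*Example 1:* Backgrounds are needed in Definition 2. Let $D_v=\langle z,v\rangle$ for the $n$ nonzero vectors $v\in\mathbb F_2^m$, with $z$ uniform. The tuples are pairwise independent. Distinct possible databases differ in more than $n/2$ places, so the exponential mechanism recovers $D$ with budget $O(\log n/n)$. Definition 2 detects this: once the tuples in a hyperplane are known, one further tuple determines $(n-1)/2$ others.

**Definition 3.** *$\Lambda(n,\eta)$ is the infimum of all $\Lambda\ge1$ with the following property. For every prior $\mu$ on $n$ tuples over finite domains with $\eta(\mu)\le\eta$, and every $\epsilon\in(0,1]$, every $(\epsilon/\Lambda)$-DP mechanism is $\epsilon$-DDP for $\mu$.*

Group privacy gives $\Lambda\le n$, and summing coefficients suggests $\Lambda=1+O(\eta)$. Our main result locates the truth.

**Theorem 1.**
1. *For all $n$ and $\eta\ge0$, $\ \Lambda(n,\eta)\le(88+2\eta)\,n^{2\eta/(1+2\eta)}$.*
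2. *There is an absolute constant $c>0$ such that $\Lambda(n,\eta)\ge n^{c\eta}$ for every $\eta\in(0,1]$ and large $n$.*
3. *For every $\gamma\in(0,1)$, every $\eta\ge\eta_0(\gamma)$ and large $n$, $\ \Lambda(n,\eta)\ge n^{1-\eta^{-1+\gamma}}$.*

Section IV proves parts 2 and 3, and Section V proves part 1.

## IV. Inference Attack: Polynomial Leakage under Bounded Total Dependence

Our priors have a target with a secret $D_0\in\{\pm1\}$ and $n$ other users. The secret is broadcast down a tree of hidden signs. Each sign is stored as the parity of a random collection of groups of users, and signs deeper in the tree use larger collections.

Any background then reveals the signs essentially from the top down. A revealed sign blocks dependence. A sign with many unobserved groups has almost no effect on any single tuple. Only a narrow band of levels between these two regions contributes to $\eta(\mu)$. A query on the whole database, however, can read the leaves.

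### A. Constructing the Prior

Let $\mathcal L$ be a finite set of *labels*, divided into levels $1,2,\dots$. Let $\zeta$ be a positive law for $D_0$ and signs $s=(s_a)_{a\in\mathcal L}$, with $D_0$ uniform. Assume that flipping one $s_a$ changes $\zeta$ by a factor of at most $K$. Level $\ell$ has an integer *arity* $1\le r_\ell\le R$ and a *mass* $B_\ell$.

A *group* is a pair $g=(a,T)$, where $a$ is a label of some level $\ell$ and $T\in[n]^{r_\ell}$. Its members are the entries of $T$, and its weight is $\lambda_g=B_\ell n^{-r_\ell}$. Let $\nu$ be the law of independent bits $U_g$, where $U_g$ is the parity of a Poisson variable of mean $\lambda_g$. Call $g$ *active* if $U_g=1$. Let $s_a(U)$ be $+1$ or $-1$ according as the number of active groups with label $a$ is even or odd. Draw
$$P(D_0,U)\ \propto\ \nu(U)\,\zeta(D_0,s(U)).$$

Order the groups by level, then by label, then arbitrarily. For $j\in[n]$, the tuple $D_j$ is **the first active group containing $j$**, or $\bot$ if there is none.

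Put $\bar\lambda=\frac1n\sum_{a}r_{\ell(a)}B_{\ell(a)}$, where $\ell(a)$ is the level of $a$. This bounds the total weight of the groups containing any one user. Our parameters will satisfy
$$|\mathcal L|\le n,\qquad B_\ell\ge\log^2n,\qquad \bar\lambda\le 1/(2K).\tag{1}$$
Under $\nu$, the odds of $U_g=1$ are $\tanh\lambda_g$, and $s_a=\pm1$ has probability $(1\pm e^{-2B_{\ell(a)}})/2$. This gives two facts.

- **(F1)** Given $D_0$ and all other bits, $g$ is active with probability at most $K\lambda_g$.
- **(F2)** The law of $(D_0,s)$ has density $1+o(1)$ with respect to $\zeta$, uniformly.

If $R=1$, we identify the value $(a,j)$ of $D_j$ with $a$. The prior then has full support and is exchangeable in $D_1,\dots,D_n$. If $R>1$, we finish by *shuffling*: tuple $j$ becomes $(\Pi(j),D_{\Pi(j)})$ for an independent uniform permutation $\Pi$ of $[n]$. For fixed $R$, the domains have size polynomial in $n$.

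### B. The Effect of Background Knowledge

We work here before shuffling. A *cut* chooses, for each user, an initial segment of the groups containing that user. A group is *settled* if it lies in one of these segments, and *open* otherwise. A *state* consists of a cut, values for the settled bits, and possibly a value for $D_0$.

The event $D_j=g$ says that $g$ is active and that the earlier groups containing $j$ are not. The event $D_j=\bot$ says that no group containing $j$ is active. Hence conditioning on a background is conditioning on a state.

Fix a state. Let $t_a$ be the total weight of the open groups with label $a$. Write $s_a=\xi_aY_a$, where $\xi_a$ and $Y_a$ are the signs contributed by the settled and open groups. The conditional law of $(D_0,s)$ is proportional to
$$\zeta(D_0,s)\prod_a\big(1+\xi_as_ae^{-2t_a}\big),\tag{2}$$
with $D_0$ fixed if the state fixes it.

The following ordering property holds in every state. For labels $a,c$ of levels $\ell<m$, there is $z\in[0,1]$ with
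$$t_a\le B_\ell z^{r_\ell}\qquad\text{and}\qquad t_c\ge B_mz^{r_m}.\tag{3}$$
To see this, let $z$ be the fraction of users whose segment has no group of level greater than $\ell$. An open group of level $\ell$ has only such members. A group of level $m$ with only such members is open.

Two states are *adjacent at user $i$* if they have the same cut and differ only in the value of $D_0$ (when $i=0$) or of one settled group containing $i$. Their *source* is $D_0$ or the label of that group. Put $\varphi(t)=2t/\sinh 2t$, with $\varphi(0)=1$. This function is decreasing. The *cost* of a coupling of the two laws (2) is
$$\mathbf 1_{i\ne0}\,P(D_0\ne D_0')+\sum_a\varphi(t_a)\,P(Y_a\ne Y_a').$$

**Lemma 1.** *Assume (1), and suppose every adjacent pair has a coupling of cost at most $I$. If $R=1$, then $\eta(\mu)\le12I$. For any $R$, the shuffled prior has $\eta(\mu)\le6R+12RI$.*

The proof is deferred to Appendix A.

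### C. Inference Algorithm

For a set of $N$ labels, let $C_a(D)$ count the tuples that carry label $a$, and define
$$Q(D)=\tfrac14\sum_a(-1)^{C_a(D)}.\tag{4}$$
Changing one tuple changes at most two counts, so $\Delta Q\le1$. Call the prior *$\Gamma$-revealing* if, for some set of $N$ labels and both $x=\pm1$,
$$P(D_0=x)\ge0.49,\qquad P\big(xQ\ge\sqrt{\Gamma N}\mid D_0=x\big)\ge0.99.$$

**Lemma 2.** *Let the prior be $\Gamma$-revealing with $\Gamma\ge100$.*
1. *Every $1$-DDP mechanism has $P(|\mathcal A(D)-Q(D)|\ge\Gamma)\ge1/5$, over the prior and its own coins. This remains true if Definition 1 is relaxed by an additive term $0.1$.*
2. *If $\sigma\le\Gamma^{1/4}/10$, the noisy histogram $\tilde C_a=C_a+Lap(\sigma)$ allows $D_0$ to be guessed with probability at least $0.98$.*
3. *Every coupling of the laws of $D$ given $D_0=1$ and given $D_0=-1$ has expected Hamming distance at least $\Gamma$.*

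*Proof:* Put $W=\sqrt{\Gamma N}$. Since $|Q|\le N/4$, we have $W\le N$ and hence $W\ge\Gamma$.

For part 1, let $p_x=P(x\mathcal A(D)>0\mid D_0=x)$. Privacy gives $p_x\le e(1-p_{-x})+0.1$, so $(p_1+p_{-1})/2<0.76$. Also $p_x\ge0.99-P(|\mathcal A-Q|\ge W\mid D_0=x)$. The error probability is therefore at least $0.98\cdot0.23>1/5$.

For part 2, the adversary outputs the sign of $\sum_a\cos(\pi\tilde C_a)$. Given $D$, this sum has mean $4Q/(1+\pi^2\sigma^2)$ and variance at most $N$. When $D_0Q\ge W$, Chebyshev's inequality bounds the chance of a wrong sign by $(1+\pi^2\sigma^2)^2/(16\Gamma)\le0.01$.

For part 3, the two values of $Q$ differ by at least $2W$ with probability at least $0.98$, and $\Delta Q\le1$. ∎

### D. Small Total Dependence

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all $\eta,\epsilon\in(0,1]$ and large $n$.*
1. *There are a prior with $\eta(\mu)\le\eta$ and a query with $\Delta Q\le1$ such that $Q+Lap(\sigma)$ is not $\epsilon$-DDP for any $1\le\sigma\le n^{c\eta}/\epsilon$.*
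2. *There is an $n^{c\eta^2}$-revealing prior with $\eta(\mu)\le\eta$.*

*Both priors have full support and are exchangeable in $D_1,\dots,D_n$.*

Fix $0<\theta\le1/25$ and an integer $d\ge2$. Take the $d$-ary tree of depth $h=\lfloor\log n/(5d)\rfloor$. Its root carries $D_0$, and its other nodes are the labels. Under $\zeta$, each sign independently copies its parent with probability $(1+\theta)/2$. Thus $K=e^{2\beta(d+1)}$, where $\beta=\operatorname{artanh}\theta$.

The levels are staggered. The root has level $0$, and the children of a node of level $\ell$ have levels $\ell+1,\dots,\ell+d$. All arities are 1, and $B_\ell=2^\ell\log^2n$. For large $n$,
$$\bar\lambda\le2\cdot4^{dh}n^{-1}\log^2n\le n^{-2/3},$$
so (1) holds.

**Lemma 3.** *There is an absolute constant $C_*\ge25$ such that $\eta(\mu)\le C_*\theta$ for every $d$ and large $n$.*

The proof is deferred to Appendix B.

*Proof of Theorem 2:* Take $\theta=\eta/C_*$. Let $Q$ be the query (4) on the $N=d^h$ leaves, and put $Q^\circ=\frac14\sum_{a\text{ leaf}}s_a$. Let $\mathcal G$ be the event that no user lies in two active groups. On $\mathcal G$ we have $Q=Q^\circ$.

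*Part 1.* Take $d=\lceil3/\theta\rceil$. The event that the noisy answer exceeds $N/4$ has probability proportional to $e^{Q/\sigma}$. The privacy loss is therefore at least
$$\log E[e^{Q/\sigma}\mid D_0=1]-\log E[e^{Q/\sigma}\mid D_0=-1].$$

Flipping one bit $U_g$ changes each of $Q$ and $Q^\circ$ by at most 1. If we condition on $D_0$ and reweight by $e^{Q/\sigma}$ or by $e^{Q^\circ/\sigma}$, then (F1) still holds with $3K$ in place of $K$. Under either reweighting, $\mathcal G$ fails with probability at most $n(3K\bar\lambda)^2=o(1)$. The two weights agree on $\mathcal G$. Together with (F2), this gives
$$E[e^{Q/\sigma}\mid D_0]=(1+o(1))\,E_\zeta[e^{Q^\circ/\sigma}\mid D_0],$$
uniformly in $\sigma\ge1$.

Summing out the tree from the leaves shows that the last expectation is proportional to $e^{D_0F_h}$, where
$$F_0=\frac1{4\sigma},\qquad F_{m+1}=d\operatorname{artanh}(\theta\tanh F_m)\ge3\tanh F_m\ge2\min(F_m,1).$$
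So the loss is at least $\min(2^{h-1}/\sigma,4)-o(1)$. Since $d\le4/\theta$, we have $2^{h-1}\ge2n^{\theta/30}$ for large $n$. The loss then exceeds $\epsilon$ whenever $1\le\sigma\le n^{\theta/30}/\epsilon$.

*Part 2.* Take $d=\lceil1000/\theta^2\rceil$ and $Z=4Q^\circ$. Under $\zeta$, $E[Z\mid D_0]=D_0(d\theta)^h$. At most $d^{2h-m}$ ordered pairs of leaves have their last common ancestor at depth $m$, and the product of their signs has mean $\theta^{2(h-m)}$. Hence
$$\operatorname{Var}(Z\mid D_0)\le(d\theta)^{2h}\sum_{m\ge1}(d\theta^2)^{-m}\le(d\theta)^{2h}/999.$$
By (F1), $\mathcal G$ has probability $1-o(1)$ given $D_0$. Chebyshev's inequality and (F2) now give $D_0Q\ge(d\theta)^h/8$ with conditional probability at least $0.99$. The prior is thus $\Gamma$-revealing with $\Gamma=(d\theta^2)^h/64$, which exceeds $n^{\theta^2/800}$ for large $n$. ∎

### E. Large Total Dependence

**Theorem 3.** *For every $\gamma\in(0,1)$, every $\eta\ge\eta_0(\gamma)$ and large $n$, there is an $n^{1-\eta^{-1+\gamma}}$-revealing prior with $\eta(\mu)\le\eta$.*

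To get close to $n$, we need almost as many leaves as users. We use large groups near the root, so that levels are revealed in quick succession, and halve the group size in phases. We also replace each sign by a small block that corrects errors.

*Schedule.* Fix integers $A\ge4$ and $J\ge1$. Put $R=2^J$, $d=9^A$ and $b=\lceil32\log(8R)\rceil$. For a positive integer $H$, let
$$v_{-1}=0,\qquad v_p=HA^{J-p}(A+1)^p\quad(0\le p\le J).$$
Phase $p$ consists of $h_p=2^{J-p}(v_p-v_{p-1})\ge H$ consecutive levels of arity $2^{J-p}$. Put
$$h=\sum_{p=0}^Jh_p,\qquad u_\ell=\sum_{m\le\ell}\frac1{r_m},\qquad B_\ell=e^{r_\ell u_\ell}\log^2n.$$
Then $u_\ell=v_p$ at the end of phase $p$, and $Rv_0\le h\le Rv_J$. Choose the largest $H$ with $d^he^{3v_J}\le n$. Both $h$ and $v_J$ are constant multiples of $H$, so $H=\Theta(\log n)$ and $d^he^{3v_J}=\Theta(n)$.

*Hidden law.* Take the $d$-ary tree of depth $h$. Each node of depth $\ell\ge1$ holds a block of $b$ labels of level $\ell$. The *value* of a node is the average of its signs, and the value of the root is $D_0$. Given a node of value $x$, the signs in its children are independent with mean
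$$\chi(x)=\max\big(-\tfrac12,\min(\tfrac12,2x)\big).$$
Flipping one sign changes its own factor in $\zeta$ by a ratio of at most 3. It changes each of the $db$ child factors by a ratio of at most $1+8/b$. So we may take $K=3e^{8d}$.

If level $\ell$ lies in phase $p<J$, then $r_\ell u_\ell\le2^{J-p}v_p=2Ah_{p+1}\le(h-\ell)\log d$. In phase $J$ we have $r_\ell u_\ell\le v_J$. Thus $d^\ell e^{r_\ell u_\ell}\le d^he^{v_J}$ at every level, and
$$\bar\lambda\le Rbh\,e^{-2v_J}\log^2n.\tag{5}$$
In particular, (1) holds for large $n$.

**Lemma 4.** *For large $n$, the shuffled prior has $\eta(\mu)\le C(A)\,R\,b^{6A+1}$, where $C(A)$ depends only on $A$.*

The proof is deferred to Appendix C.

*Proof of Theorem 3:* First work under $\zeta$. Let $M_k(x)$ be the expected value of a node $k$ generations below a node of value $x$. It is odd and nondecreasing in $x$. For $k\ge1$ it is constant on $x\ge1/4$. Write $M_k=M_k(1)$, so that $M_0=1$ and $M_1=1/2$.

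By Hoeffding's inequality, a child of a node of value at least $1/4$ has value below $1/4$ with probability at most $e^{-b/32}\le1/(8R)$. Put $\vartheta=1-1/(4R)$. Then $M_{k+1}\ge\vartheta M_k$ for $k\ge1$, so
$$M_h\ge\tfrac12\vartheta^mM_{h-m}\quad(0\le m\le h),\qquad M_h\ge\tfrac12e^{-h/(2R)}\ge\tfrac12e^{-v_J/2}.$$

Let $Z$ be the sum of the values of the leaves. Its mean given $D_0$ is $D_0d^hM_h$. Given $D_0$, two leaves whose last common ancestor has depth $m$ are independent if $m=0$, and otherwise have covariance at most $M_{h-m}^2$. Since $d\vartheta^2>5000$,
$$\operatorname{Var}(Z\mid D_0)\le\sum_{m=1}^hd^{2h-m}M_{h-m}^2\le\frac{4(d^hM_h)^2}{4999}.$$
Let $N=bd^h$ be the number of leaf labels. By Chebyshev's inequality and (F2), the actual prior satisfies
$$D_0\sum_{a\text{ leaf label}}s_a\ge Ne^{-v_J/2}/4$$
with probability at least $0.995$ given $D_0$.

Leaf labels have arity 1. So $(-1)^{C_a}=s_a$ unless an active group $(a,j)$ shares its member with another active group. By (F1) and (5), this has probability at most $K^2B_h\bar\lambda=o(e^{-v_J/2})$ given $D_0$. By Markov's inequality, with probability $1-o(1)$ at most $Ne^{-v_J/2}/16$ leaf labels are affected. Hence $D_0Q\ge Ne^{-v_J/2}/32$ with conditional probability at least $0.99$. Shuffling does not change $Q$, so the prior is $\Gamma$-revealing with
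$$\Gamma=Ne^{-v_J}/1024=\Omega(ne^{-4v_J}).$$

Now $\log n\ge h\log d\ge8Rv_0$ and $v_J=(1+1/A)^Jv_0\le R^{2/A}v_0$. Thus $4v_J\le\frac12R^{-1+2/A}\log n$, and $\Gamma\ge n^{1-R^{-1+2/A}}$ for large $n$.

Finally, fix $A\ge4/\gamma$ and take the largest $J$ with $R^{1+1/A}\le\eta$. For $\eta$ large enough, Lemma 4 gives $\eta(\mu)\le\eta$. Also $R\ge\frac12\eta^{A/(A+1)}$, so $R^{-1+2/A}\le2\eta^{-1+3/(A+1)}\le\eta^{-1+\gamma}$. ∎

*Proof of Theorem 1, parts 2 and 3:* Theorem 2(1) with $\epsilon=1$ gives $\Lambda(n+1,\eta)\ge n^{c\eta}$. Part 2 follows after decreasing $c$.

On a $\Gamma$-revealing prior, suppose $Q+Lap(\sigma)$ is 1-DDP. Lemma 2 gives $e^{-\Gamma/\sigma}\ge1/5$, so $\sigma\ge\Gamma/2$. Part 3 follows from Theorem 3 applied with $\gamma/2$. ∎

Embed the domains in $[0,1]$. The comparison in Section III then shows that Theorem 9 of [12], with the coefficients of its Eq. (14), does not hold for general queries and priors. This remains so if the dependent sensitivity is maximized over all backgrounds.

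## V. Mechanism Design for Bounded Total Dependence

We now show that bounded total dependence always gives a polynomial saving over group privacy. The proof reveals the unknown tuples one at a time in random order. It stops when $k_0$ of them remain and pays for those by group privacy.

**Theorem 4.** *Let $\mu$ be a prior on $n$ tuples over finite domains with $\eta(\mu)\le\eta$. Let $\alpha=2\eta/(1+2\eta)$ and $\epsilon\in(0,1]$. Every $\epsilon_0$-DP mechanism with $\epsilon_0=\epsilon/((88+2\eta)n^\alpha)$ is $\epsilon$-DDP for $\mu$.*

In particular, $Q(D)+Lap((88+2\eta)n^\alpha\Delta Q/\epsilon)$ is $\epsilon$-DDP for every query $Q$. The theorem also covers any adaptive sequence of releases whose DP budgets sum to $\epsilon_0$.

*Proof:* Fix an event $S$ and put $F(x)=P(\mathcal A(x)\in S)$. By DP, $F$ is either identically zero or everywhere positive. Assume the latter. Let $k_0=\lceil n^\alpha+\eta\rceil$.

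Call two backgrounds *neighbors* if they assign the same tuples and differ in at most one value. We must bound $\log(E[F\mid\tau]/E[F\mid\tau'])$ for neighbors. If they leave fewer than $k_0$ tuples unassigned, group privacy bounds it by $k_0\epsilon_0\le\epsilon$. So assume they leave at least $k_0$.

Let $F_T(x)$ be $F$ evaluated after resetting the tuples in $T$ to fixed default values. Define $V(\tau)$ as the average of $E[F_T\mid\tau]$ over all sets $T$ of $k_0$ unassigned tuples. Then
$$\big|\log V(\tau)-\log E[F\mid\tau]\big|\le k_0\epsilon_0.\tag{6}$$
Let $\psi_k\in[0,1)$ be the maximum of $1-V(\tau')/V(\tau)$ over neighbors with $k$ unassigned tuples. DP gives $\psi_{k_0}\le\epsilon_0$.

Fix neighbors $\tau,\tau'$ with $k>k_0$ unassigned tuples. Write $\psi=\psi_{k-1}$ and $q=1-\psi$. For each unassigned $j$, put
$$V_j(\tau)=\sum_y\mu(D_j=y\mid\tau)\,V(\tau,D_j=y).$$
This is the average of $E[F_T\mid\tau]$ over the sets $T$ that avoid $j$. Hence $V$ is the average of the $V_j$. Swapping $j$ and $j'$ in $T$ shows that $V_j\le e^{2\epsilon_0}V_{j'}$.

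Let $p_j$ be the distance in TV between the laws of $D_j$ under $\tau$ and $\tau'$. Then $\sum_jp_j\le\eta$.

Suppose first that $p=p_j<1$. The two laws share a common component $\kappa$ of weight $1-p$. Let $m$ and $m'$ be the averages of $V(\tau,D_j=y)$ and $V(\tau',D_j=y)$ over $y\sim\kappa$. By the definition of $\psi_{k-1}$,
$$V_j(\tau)\le(1-p+p/q)\,m,\qquad V_j(\tau')\ge(1-p+pq)\,m',\qquad m'\ge qm.$$
Each of these compares only backgrounds of positive probability. It follows that
$$\frac{V_j(\tau')}{V_j(\tau)}\ge\frac{q(1-p\psi)}{1+p\psi/q}\ge(1-p\psi)(q-p\psi)\ge1-(1+2p)\psi.$$

Suppose next that $p_j=1$. Since $k>\eta$, some $j'$ has $p_{j'}<1$. The ratio for $j$ is at least $e^{-4\epsilon_0}$ times the ratio for $j'$, so it is at least $1-3\psi-4\epsilon_0$.

In both cases,
$$1-V_j(\tau')/V_j(\tau)\le\psi+2p_j(\psi+2\epsilon_0).$$
Average this with the weights $V_j(\tau)/(kV(\tau))$, which sum to one and are at most $e^{2\epsilon_0}/k$. We obtain
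$$\psi_k+2\epsilon_0\le\Big(1+\frac{2\eta e^{2\epsilon_0}}k\Big)(\psi_{k-1}+2\epsilon_0).$$
Since $2\eta(1-\alpha)=\alpha$, iteration gives
$$\psi_k\le3\epsilon_0(n/k_0)^{2\eta e^{2\epsilon_0}}\le3\epsilon_0\,n^{\alpha(1+7\epsilon_0)}\le42\,\epsilon_0n^\alpha<\tfrac12.$$
The third inequality uses $\epsilon_0\le n^{-\alpha}$, which gives $n^{7\alpha\epsilon_0}\le e^{7/e}<14$. By (6), the privacy loss is at most
$$2k_0\epsilon_0-\log(1-\psi_k)\le2k_0\epsilon_0+84\epsilon_0n^\alpha\le(88+2\eta)n^\alpha\epsilon_0=\epsilon.\qquad∎$$

## VI. Related Work

Kifer and Machanavajjhala showed that dependence weakens the inferential guarantees of DP [10] and introduced the Pufferfish framework [11]. Zhu et al. [15] and Liu et al. [12] proposed calibrations from pairwise quantities. Other approaches use joint information. Song et al. [13] use Wasserstein distances between conditional laws of the query, or the influence of a tuple on a separating set. Bai et al. [2] convert per-entry DP into Pufferfish guarantees through the influence of sets of tuples.

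The closest privacy result is due to Ghosh and Kleinberg [9]. They bound the loss of an $\epsilon$-DP mechanism by $2\epsilon/\delta$ when a multiplicative Dobrushin matrix has row sums at most $1-\delta$. Each entry of that matrix is maximized separately over the values of all remaining tuples, whereas our sum is taken under one background at a time. They also give a pairwise independent example with large leakage, and they use Ising models to exhibit privacy phase transitions.

The quantity $\eta(\mu)$ is the largest row sum, over all conditionings, of the influence matrix of Feng et al. [8]. Bounding it is a standard route to spectral independence [1]. Coupling independence (see [3]) asks that changing one conditioned value can be absorbed by changing $O(1)$ other tuples in expectation. Lemma 2(3) and Theorems 2 and 3 show that bounded total influence does not imply it over growing alphabets. We are not aware of an earlier polynomial separation.

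Eldan and Shamir [6] proved a transport bound of order $n^{1-c/\beta}$ between small tilts of $\beta$-semi-log-concave measures on the hypercube. Theorem 4 borrows their strategy of localizing for a limited time and bounding the remainder crudely. Recursive comparison along a random order of coordinates appears in Chen et al. [4]. Theorem 4 differs in bounding likelihood ratios of arbitrarily rare outputs, on arbitrary finite domains and supports.

The second moment calculations on trees are the classical Kesten–Stigum argument (see [7]), and storing a bit as a parity is additive secret sharing. Our addition is the encoding that enforces the ordering (3) under every background, together with the two level schedules.

## VII. Discussions and Limitations

- The lower bounds use domains that grow polynomially with $n$. We do not know whether a polynomial loss occurs for binary tuples with bounded total dependence.
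- The exponent is determined up to a constant factor for $\eta\le 1$. Its distance from 1 is determined up to a factor $\eta^{o(1)}$ for large $\eta$. Its exact value remains open.
- For small $\eta$, our lower bound against arbitrary mechanisms has exponent $\Omega(\eta^2)$. A mechanism tailored to the prior might therefore beat Laplace noise.
- The priors are worst-case constructions. We make no claim that real datasets behave like them.

## VIII. Conclusion

For priors over arbitrary finite domains, a bound $\eta$ on the sum of conditional pairwise coefficients always saves a polynomial factor over group privacy. In the worst case it also leaves a polynomial loss, with exponent $\Theta(\eta)$ for small $\eta$ and $1-\eta^{-1+o(1)}$ for large $\eta$. A guarantee with noise independent of the database size needs further assumptions on the prior or on the query.

## APPENDIX

### A. Proof of Lemma 1

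Fix a user $i$. Define the distance between two states as the sum, over $j\in\{0,\dots,n\}\setminus\{i\}$, of the TV distances between their laws of $D_j$. This satisfies the triangle inequality.

*Step 1: states adjacent at $i$ are at distance at most $I'=R-1+2RI$.* Given the state, $D_0$ and $Y$, the open bits of different labels are independent. Those with label $a$ have law $\nu$ conditioned on their sign being $Y_a$.

Let $t=t_a>0$, and let $y=t_{aj}$ be the weight of the open groups with label $a$ that contain $j$. Their bits depend on $Y_a$ only through their own parity. Changing $Y_a$ therefore moves their law in TV by
$$\frac{\sinh y\cosh(t-y)}{\sinh t}-\frac{\sinh y\sinh(t-y)}{\cosh t}=\frac{\sinh2y}{\sinh2t}\le\frac{4y}{\sinh2t},$$
because $y\le\bar\lambda\le1/2$. Since $\sum_jt_{aj}\le Rt_a$, these terms sum over $j$ to at most $2R\varphi(t_a)$. If $t_a=0$, then $Y_a=1$ in both states.

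If $j\ge1$ is not a member of the group whose value differs, then $D_j$ is the same function of the open bits containing $j$ in both states. There are at most $R-1$ exceptional users besides $i$. Averaging over the coupling, and adding the term for $D_0$ when $i\neq0$, proves the claim.

*Step 2: changing the value of $D_i$ under a background $\tau$ moves the state by at most $3I'$.* For $i=0$ this is Step 1. Otherwise let the two values be $g$ and $g'$, with $g$ earlier and $\bot$ counted last. The bit $U_g$ differs between the two cases, so $\tau$ does not settle it.

Start from the state for $(\tau,D_i=g)$ and change $U_g$ to 0. This moves the state by at most $I'$. Then extend the segment of $i$ one group $f$ at a time until the state for $(\tau,D_i=g')$ is reached.

If $f$ is already settled, the law does not change. Otherwise the current law is a mixture of the laws of two states adjacent at $i$. By (F1), setting $U_f=0$ moves it by at most $K\lambda_fI'$. Setting $U_f=1$, which happens only for $f=g'$, moves it by at most $I'$. The total is at most $(2+K\bar\lambda)I'\le3I'$.

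*Step 3: moving the maximum over values inside the sum.* If $R=1$, exchangeability shows that one pair of values of $D_i$ is maximizing for all $j\ge1$ at once. These coefficients sum to at most $3I'$, and $\rho_{i0}\le3I'$. Hence $\eta(\mu)\le6I'=12I$.

The shuffled prior is exchangeable too, and each of its backgrounds gives a background $\tau$ of the original prior. Suppose $k$ positions $j\ge1$ other than $i$ are unassigned. Each has the law of $(v,D_v)$, where $v$ is uniform among the $k$ unused identities. If $i=0$, or if the two values of tuple $i$ have the same identity, the TV distances for these positions sum to at most $3I'$.

Otherwise the values are $(u,x)$ and $(u',x')$ with $u\ne u'$. The sets of unused identities differ in one element, which contributes 1 to the sum. For the common identities, pass from $(\tau,D_u=x)$ to $\tau$, and then to $(\tau,D_{u'}=x')$. By Step 2 and convexity, each move contributes at most $3I'$. Adding $\rho_{i0}\le1$ gives $\eta(\mu)\le6I'+2\le6R+12RI$. ∎

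### B. Proof of Lemma 3

By Lemma 1, it suffices to find couplings of cost $O(\theta)$. All implied constants in this proof are absolute. By (3),
$$t_c\ge2^mt_a\quad\text{whenever }\ell(c)=\ell(a)+m,\ m\ge1.\tag{7}$$
The law (2) is an Ising model on the tree, with coupling $\beta\le2\theta$ and field $\xi_a\operatorname{artanh}(e^{-2t_a})$ at label $a$. This field has magnitude at most $1/t_a$. When $t_a=0$, the sign $Y_a$ is fixed and never disagrees.

*Fields from neighbors.* Summing out the part of the tree beyond a neighbor $c$ produces a field $\operatorname{artanh}(\theta\tanh X)$, which we call the message from $c$. Here $X$ is the field at $c$ plus the messages from its other neighbors. The message has magnitude at most $\min(2\theta,\theta|X|)$.

The message from a label $c$ to its parent has magnitude at most $2\theta\min(1,1/t_c)$. This is clear for $t_c\le1$. For $t_c>1$, induction from the leaves and (7) give
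$$|X|\le\frac1{t_c}+\sum_{m\ge1}\frac{2\theta}{2^mt_c}\le\frac2{t_c}.$$

Consider a label $a$ with $t_a=t$. By (7), the messages from its children have total magnitude at most $2\theta(2+\log_2^+(1/t))$, where $\log_2^+=\max(\log_2,0)$. Add the message from its parent, and allow one neighbor's sign to be conditioned. The total field $X$ from the neighbors of $a$ then satisfies
$$|X|\le G(t):=2\theta\big(4+\log_2^+(1/t)\big).$$

The odds of $Y_a=-1$ are $e^{-2\xi_aX}\tanh t$. For $t\le1$ and $\theta\le1/25$, they are at most $te^{2G(t)}\le2t^{2/3}$. Put $w(t)=\min(1,8t^{2/3})$. Throughout $|X|\le G(t)$ we therefore have
$$\Big|\frac{\partial}{\partial X}P(Y_a=-1)\Big|\le\frac{w(t)}2.\tag{8}$$

*The coupling.* If the source is a label $a$, the two states differ only in $\xi_a$. Couple $Y_a$ maximally. By (8), it disagrees with probability at most $G(t_a)w(t_a)=O(\theta)$.

Next, couple the other nodes maximally, moving outward from the source. The transition kernels that point away from the source are the same in both states. So agreement at a node gives agreement beyond it. A disagreement changes the field at the next node by $2\beta\le4\theta$. By (8), it passes to a label $c$ with probability at most $2\theta w(t_c)$. It passes to the root with probability at most $2\theta$. Away from the source, $Y_c$ disagrees exactly when $s_c$ does.

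*Summing over paths.* Let $w_\ell$ and $\varphi_\ell$ be the maxima of $w(t_a)$ and $\varphi(t_a)$ over level $\ell$. Let $\ell_*$ be the first level that has a label with $t_a\ge1$, or $dh+1$ if there is none.

All levels $1,\dots,dh$ are nonempty. By (7), labels of level $\ell_*-1-m$ have $t_a\le2^{-m}$ for $m\ge0$. Labels of level $\ell_*+m$ have $t_a\ge2^m$ for $m\ge1$. Hence $\sum_{\ell\le\ell_*}w_\ell\le23$ and $\varphi_{\ell_*+m}\le\varphi(2^m)$.

A downward path from a given node is determined by the set of levels that it visits. A disagreement at any node therefore causes, along downward paths, an expected cost of at most
$$\sum_\ell2\theta w_\ell\varphi_\ell\prod_{\ell'<\ell}(1+2\theta w_{\ell'})\le2\theta e^{46\theta}\Big(23+\sum_{m\ge1}2^m\varphi(2^m)\Big)=O(\theta).$$
Every path from the source goes up $u\ge0$ steps and then stops or goes down. The total cost is at most
$$O(\theta)+\sum_{u\ge1}(2\theta)^u+O(\theta)\sum_{u\ge0}(2\theta)^u=O(\theta).\qquad∎$$

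### C. Proof of Lemma 4

Fix two adjacent states, and put $t_*=1/(4dbK)$. Let $\ell_*$ be the first level that has a label with $t_a\ge t_*$, or $h+1$ if there is none.

*Later levels have large open weight.* Let $\ell=\ell_*+m\le h$ with $m\ge1$. Every phase has at least $H$ levels. So the last $\min(m,H)$ levels up to $\ell$ have arity at most $2r_\ell$, and
$$r_\ell(u_\ell-u_{\ell_*})\ge\min(m,H)/2.$$
Apply (3) to a label of level $\ell_*$ with $t_a\ge t_*$. It gives $(e^{u_{\ell_*}}z)^{r_{\ell_*}}\ge t_*/\log^2n$. The right side is at most 1 and $r_\ell\le r_{\ell_*}$, so the same inequality holds with exponent $r_\ell$. By (3) again, every label $c$ of level $\ell_*+m$ satisfies
$$t_c\ge t_*e^{\min(m,H)/2}.\tag{9}$$

*Earlier levels block disagreement.* Under (2), the blocks form a Markov field on the tree. Couple the node that holds the source arbitrarily. Couple the other nodes maximally, moving outward. As in Appendix B, the outward kernels coincide, so agreement at a node gives agreement beyond it.

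Consider a node of level $1\le\ell<\ell_*$. Whatever the other blocks are, all its labels have $Y_a=1$ with probability at least $1-bKt_*=1-1/(4d)$. A disagreement therefore passes into it with probability at most $1/(4d)$.

Call the nodes of level below $\ell_*$, including the root, the *top*. Let $o$ be the top node nearest to the source. A top node at distance $k$ from $o$ disagrees with probability at most $(4d)^{1-k}$, since the path contains the root at most once. The same bound holds for every node outside the top whose nearest top ancestor is at distance $k$ from $o$. At most $(2d)^k$ nodes lie at distance $k$ from $o$, so these bounds sum to at most $8d$ over the top.

*Total cost.* Each node holds at most $b$ labels. By (9), the cost is at most
$$1+8db\Big(1+d+\sum_{m=1}^{h}d^{m+1}\varphi\big(t_*e^{\min(m,H)/2}\big)\Big).$$
The terms with $m>H$ sum to at most $hd^{h+1}\varphi(t_*e^{H/2})$. This is $o(1)$, because $h=O(H)$ and $\varphi$ decays exponentially.

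For $m\le H$, use $\varphi(t)\le C_1(A)\,t^{-6A}$ and $de^{-3A}\le1/2$. These terms sum to at most $d\,C_1(A)\,t_*^{-6A}$. Since $d$ and $K$ depend only on $A$, the cost is at most $C_2(A)\,b^{6A+1}$ for large $n$. Lemma 1 completes the proof. ∎
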